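\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\operatorname{Regret}(K)}
\newcommand{\Vio}{\operatorname{Violation}(K)}

\title{Provably Optimal Safe Exploration with Polylogarithmic\\ Constraint Violation in Linear Kernel CMDPs}
\author{Claude}
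\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study safe exploration in episodic Constrained Markov Decision Processes (CMDPs) whose transition kernels are linear in $d$ known features. For this model, Ding, Wei, Yang, Wang, and Jovanovi\'c bound the regret and the constraint violation by $\tilde O(dH^{2.5}\sqrt T)$, where $H$ is the horizon and $T$ is the number of steps. The best later violation bound that we know of still grows as $\sqrt T$, and it lets safe episodes cancel unsafe ones. We give an algorithm with violation $\tilde O(\kappa dH^3/\gamma)$ and regret $\tilde O(H^2\sqrt{\kappa dT}/\gamma)$, both without cancellation. Here $\gamma\le1$ is a Slater margin and $\kappa=\min\{d,H\log|\cA|,\log(|\cS||\cA|)\}$, where the state space $\cS$ may be infinite. The algorithm knows neither $\gamma$ nor a feasible policy. We prove that both bounds are optimal up to logarithmic factors: no algorithm has smaller violation, and no algorithm with violation $o(\sqrt T)$ has smaller regret. The bounds do not depend on the number of constraints, and they extend to constraints on the whole trajectory, such as chance constraints. With a second algorithm that needs no Slater condition, they determine the trade-off between regret and violation in this model.
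\end{abstract}

\section{Introduction}

An agent that learns by trial and error may have to meet safety requirements while it is still learning. A Constrained Markov Decision Process (CMDP)~\cite{altman} expresses these requirements as lower bounds on expected utilities. The agent is then judged by the reward it forgoes, its regret, and by the amount by which it misses the bounds, its constraint violation. Ding et al.~\cite{ding} treated large state spaces by assuming that the transition kernels are linear in $d$ features. Their algorithm, OPDOP, has regret and violation $\tilde O(dH^{2.5}\sqrt T)$ when the Slater margin $\gamma$ is known and regarded as a constant.

Two features of this guarantee limit its use for safety. The violation grows with $T$. It is also a signed sum, so the agent may keep executing infeasible policies as long as it compensates in other episodes. This leads to the following question.

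\medskip
\noindent\textbf{How small can the violation be in a linear kernel CMDP, and at what cost in regret?}
\medskip

\noindent\textbf{Contribution.} We answer both parts up to logarithmic factors. Let
\begin{equation}\label{eq.kappa}
\kappa=\min\{d,\ H\log|\cA|,\ \log(|\cS||\cA|)\},
\end{equation}
and take $\gamma\le1$ for simplicity. Our algorithm, \underline{S}afe \underline{L}evel-set \underline{E}xploration by \underline{D}esign (SLED), has violation $\tilde O(\kappa dH^3/\gamma)$ and regret $\tilde O(H^2\sqrt{\kappa dT}/\gamma)$, without cancellation (Theorem~\ref{thm.main}). After $\tilde O(\kappa dH^3/\gamma^2)$ episodes, every policy it executes is feasible. It allows any number of constraints, which may depend on the whole trajectory, and its bounds improve when the thresholds are close to $H$. Theorem~\ref{thm.lower} gives matching lower bounds. Theorem~\ref{thm.noslater} covers the other end of the trade-off, where a larger violation is tolerated and the factor $H/\gamma$ disappears from the regret. The table omits logarithmic factors.

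\begin{center}\small
\begin{tabular}{llll}
\toprule
 & Regret & Violation & Cancellation\\
\midrule
\cite{ding}, $\gamma$ constant & $dH^{2.5}\sqrt T$ & $dH^{2.5}\sqrt T$ & allowed\\
\cite{yu}, $T\ge d^3H^4$ & $(dH+\sqrt dH^{1.5}+\frac{H^{4.5}}{\gamma^2})\sqrt T$ & $(dH+\sqrt dH^{1.5}+\frac{H^{2.5}}{\gamma})\sqrt T$ & allowed\\
Theorem~\ref{thm.main} & $H^2\sqrt{\kappa dT}/\gamma$ & $\kappa dH^3/\gamma$ & none\\
Theorem~\ref{thm.noslater} & $H\sqrt{\kappa dT}+\kappa dH^3$ & $H\sqrt{\kappa dT}+\kappa dH^3$ & none\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Related Work.} The closest work is that of Yu, Bae, and Lee~\cite{yu}, whose bounds are the best we know for linear kernel (or linear mixture) CMDPs. They also allow adversarial rewards with full information, which we do not. They build on the variance-weighted regression of Zhou, Gu, and Szepesv\'ari~\cite{zgs}. The lower bound $\Omega(dH\sqrt T)$ in~\cite{zgs} uses exponentially many actions, for which $\kappa$ is of order $d$.

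Criteria without cancellation appear in~\cite{efroni}. For tabular CMDPs, Liu et al.~\cite{liu} obtain zero violation from a known safe policy. Stradi et al.~\cite{stradi} obtain constant violation without one, and show that violation $o(\sqrt T)$ forces the regret to depend on $\gamma$. Zuo et al.~\cite{zuo} use decaying safety margins, as we do. Vaswani et al.~\cite{vaswani} establish the cost of exact feasibility with a generative model. For linear MDPs, a different model, Kitamura et al.~\cite{kitamura} give episode-wise safety from a known safe policy, and Zhou~\cite{zzhou} gives $\sqrt T$ bounds without cancellation or a Slater condition. These results do not cover linear kernels with large state spaces.

Several of our tools come from earlier work. Independent samples shorten confidence intervals in linear bandits~\cite{auer}. Regression on all next states appears in~\cite{li}, and weights that reflect both variance and uncertainty in~\cite{zg}. Layerwise exploration of a model with untrusted transitions removed appears in~\cite{qiao,zhang,qian}. Designs that penalize suboptimality appear in~\cite{foster}, and variance-dependent bounds through Hellinger-type distances in~\cite{wang}. The last two terms of~\eqref{eq.kappa} are standard bounds on the logarithm of the coverability coefficient~\cite{xie}. Theorem~\ref{thm.noslater} uses the inexact secant method of Aravkin et al.~\cite{aravkin}.

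\section{Problem Setup}

The state space $\cS$ carries a $\sigma$-finite measure $dx'$, and the action space $\cA$ is finite with $|\cA|\ge2$. There are $K$ episodes of $H$ steps, and $T=HK$. Each episode starts at a fixed state $x_1$. At step $h$ the agent takes an action $a_h$ and moves to a state $x_{h+1}$ with density $\PP_h(\cdot\,|\,x_h,a_h)$. There is a reward function $g_{0,h}$ and there are utility functions $g_{1,h},\dots,g_{m,h}$, all mapping $\cS\times\cA$ to $[0,1]$. As in~\cite{ding}, they are fixed, deterministic and unknown, and they are observed only at the visited pairs.

Let $\tau=(x_1,a_1,\dots,x_{H+1})$ be the trajectory. The values of a policy $\pi$ are
\[
V_i^\pi=\E_\pi\Big[F_i\Big(\tau,\sum_{h=1}^Hg_{i,h}(x_h,a_h)\Big)\Big],\qquad 0\le i\le m,
\]
where $F_i$ is known, takes values in $[0,H]$, and is $1$-Lipschitz in its last argument. The problem is \emph{additive} if $F_i(\tau,y)=y$ for all $i$. The setting of~\cite{ding} is the additive one with $m=1$. A chance constraint corresponds to $F_i(\tau,y)=H\,\mathbf 1\{\tau\text{ has no accident}\}$.

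The policy class $\Pi$ consists of the randomized Markov policies in the additive case, and of all randomized history-dependent policies otherwise. Policies can be \emph{averaged} with respect to a given, possibly substochastic, transition kernel. In the additive case we take the Markov policy whose occupancy measures are the averages of the given ones~\cite{altman}. Otherwise we draw one of the policies at the start of the episode. In both cases the values under that kernel are averaged.

\medskip
\noindent\textbf{Learning Performance.} Given thresholds $b_i\in[0,H]$, let $\pi^\star$ be a solution of
\[
\max_{\pi\in\Pi}\ V_0^\pi\quad\text{subject to}\quad V_i^\pi\ge b_i\ \text{ for all } i\in[m],
\]
which we assume to exist. If $\pi^k$ is the policy of episode $k$, we define
\begin{equation}\label{eq.criteria}
\Reg=\sum_{k=1}^K\big[V_0^{\pi^\star}-V_0^{\pi^k}\big]_+,\qquad
\Vio=\sum_{k=1}^K\max_{i\in[m]}\big[b_i-V_i^{\pi^k}\big]_+ .
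\end{equation}
The positive parts are inside the sums, so these quantities dominate the ones in~\cite{ding,yu}.

\begin{assumption}[Slater Condition]\label{as.slater}
Some $\bar\pi\in\Pi$ and $\gamma>0$ satisfy $V_i^{\bar\pi}\ge b_i+\gamma$ for all $i\in[m]$.
\end{assumption}

We write $\lambda=(V_0^{\pi^\star}-V_0^{\bar\pi})/\gamma\in[0,H/\gamma]$, which is the usual bound on the optimal dual variable. We also fix any $\rho\in(0,1]$ such that
\[
b_i\ge(1-\rho)H\quad\text{for all } i\in[m].
\]
The choice $\rho=1$ is always valid. For a chance constraint, $\rho$ can be the tolerated accident probability. Assumption~\ref{as.slater} implies $\gamma\le\rho H$.

\medskip
\noindent\textbf{Linear Function Approximation.} We use the model of~\cite[Assumption~2]{ding}. The bound on $\varphi$ is used in the proofs there, and we make it explicit.

\begin{assumption}\label{as.linear}
There are known features $\psi(x,a,x')\in\mathbb R^{d_1}$ and $\varphi(x,a)\in\mathbb R^{d_2}$, with $d_1,d_2\le d$, such that
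\[
\PP_h(x'\,|\,x,a)=\psi(x,a,x')^\top\theta_h,\qquad g_{i,h}(x,a)=\varphi(x,a)^\top\theta_{i,h}.
\]
The Euclidean norms of $\theta_h$, $\theta_{i,h}$ and $\varphi(x,a)$ are at most $\sqrt d$, and $\|\int\psi(x,a,x')V(x')\,dx'\|\le\sqrt d\,H$ for every measurable $V:\cS\to[0,H]$.
\end{assumption}

Integrals without a differential are over $x'$. Inside an expectation, a function with subscript $h$ is evaluated at step $h$ of the trajectory. We set $0/0=0$ and $\|y\|_\Lambda=(y^\top\Lambda y)^{1/2}$, and we assume that approximate maximizers are selected measurably.

\section{Proposed Algorithm}

SLED is displayed in Algorithm~\ref{alg.main}. It runs in phases with accuracies $\eps=1,\frac12,\frac14,\dots$ and stops as soon as $K$ episodes have been played. It has three components. The \textbf{Target Update} sets a reward level and a safety margin. The \textbf{Policy Design} finds an informative policy that nearly meets this target. The \textbf{Model Update} shrinks confidence intervals for the transition densities.

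For a failure probability $p\in(0,1)$, the parameters are
\[
\iota=\lceil2\log(16dT/p)\rceil,\qquad N=\lceil100(\kappa+\iota)\rceil,\qquad C_0=3\cdot10^9 .
\]
We have not optimized the constants. From now on we replace $\psi$ by $(\sqrt d\,\psi,0)$ and $\varphi$ by $(0,6\sqrt{dK}\,\varphi)$, both in $\mathbb R^{d_1+d_2}$. We pad and rescale $\theta_h$ and $\theta_{i,h}$ so that $\PP_h$ and $g_{i,h}$ are unchanged.

\medskip
\noindent\textbf{Model.} The algorithm stores estimates $\hat g_{i,h}\in[0,1]$ and an \emph{envelope}. An envelope consists of functions $0\le L_h\le U_h$ of $(x,a,x')$ with $\int L_h\le1\le\int U_h$. Let $\hat\PP_h(\cdot\,|\,x,a)$ be the convex combination of $L_h$ and $U_h$ with integral one, and let $\hat\E$ denote expectation under $\hat\PP$. Define
\begin{equation}\label{eq.survival}
w_h(x,a)=\int\frac{(U_h-L_h)^2}{U_h},\qquad
\sigma_h(x,a,x')=\frac{\mathbf 1\{U_h\le(1+1/\iota)L_h\}}{1+2\iota^2w_h(x,a)},\qquad
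S_h=\prod_{j<h}\sigma_j(x_j,a_j,x_{j+1}).
\end{equation}
The width $w_h$ measures the uncertainty about a transition. The survival weight $S_h$ discounts a trajectory that has passed through uncertain transitions. With $c_0=\sqrt\rho$ and $c_i=1$ for $i\in[m]$, the normalized values and their estimates are
\[
J_i(\pi)=\frac{c_i}HV_i^\pi,\qquad
\hat J_i(\pi)=\hat\E_\pi[\hat X_i],\qquad
\hat X_i=\frac{c_i}HF_i\Big(\tau,\sum_hS_h\hat g_{i,h}\Big).
\]
For a target $(v,\zeta)$, the \emph{shortfall} of a policy is
\[
\ell(\pi)=\max\Big\{0,\ v-J_0(\pi),\ \max_{i\in[m]}\big(b_i/H+\zeta-J_i(\pi)\big)\Big\}.
\]
The same formula with $\hat J_i$ in place of $J_i$ defines $\hat\ell$.

\begin{algorithm}[H]
\caption{\underline{S}afe \underline{L}evel-set \underline{E}xploration by \underline{D}esign (SLED)}\label{alg.main}
\begin{algorithmic}[1]
\State \textbf{Initialization}: $L_h=0$, $U_h=\|\psi\|$, $\hat g_{i,h}=1$, $v=0$.
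\For{$\eps=1,\frac12,\frac14,\dots$}
\State $\zeta\gets12\eps$.
\If{some policy has $\hat J_i\ge b_i/H+\zeta$ for all $i\in[m]$}
\State Among these policies, find $\hat\pi$ that maximizes $\hat J_0$ to within $\eps$.
\State $v\gets\max\{v,\hat J_0(\hat\pi)-\eps\}$.
\EndIf
\State Run \textsc{Phase}$(v,\zeta,\eps)$.
\EndFor
\Procedure{Phase}{$v,\zeta,\eps$}
\State $n_1\gets C_0dH\iota^4/\eps$ and $n_2\gets\lceil C_0dH\iota^2(\rho+\eps)/\eps^2\rceil$.
\For{$h=1,\dots,H$} run \textsc{Batch}$(\{h\},n_1)$ $\iota$ times. \Comment{sweep}
\EndFor
\State Run \textsc{Batch}$([H],n_2)$ $\iota$ times. \Comment{joint block}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Target Update.} The level $v$ rises only when the model certifies a strictly feasible policy that attains it. Because $v$ never falls and $\zeta$ falls by only $12\eps$, a policy with small shortfall also had small shortfall in the previous phase. The model is therefore already accurate on the policies that the new phase needs.

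\medskip
\noindent\textbf{Policy Design.} Given a matrix $\Lambda_h\succeq I$, define
\begin{equation}\label{eq.info}
\begin{gathered}
q_h=U_h+\|\psi\|_{\Lambda_h^{-1}},\qquad
\cI_h(x,a)=\int\frac{\psi\psi^\top}{q_h}+\varphi\varphi^\top,\\
t_h=\tr(\Lambda_h^{-1}\cI_h),\qquad \omega_h=\frac1{\max\{1,t_h\}},\qquad \Gamma_h=\omega_ht_h=\min\{1,t_h\}.
\end{gathered}
\end{equation}
The integral in $\cI_h$ is a conservative version of the Fisher information $\int\psi\psi^\top/\PP_h$, and $\Gamma_h$ is the exploration bonus. Algorithm~\ref{alg.batch} builds its design inside the model, before it collects data. Its samples are therefore independent.

\begin{algorithm}[H]
\caption{\textsc{Batch}$(\cH,n)$, for the current $v,\zeta,\eps$}\label{alg.batch}
\begin{algorithmic}[1]
\State \textbf{Initialization}: $\alpha=8d|\cH|\iota/n$, and $\Lambda_h=I$ for $h\in\cH$. Formula~\eqref{eq.info} always uses the current $\Lambda_h$.
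\For{$j=1,\dots,n$}
\State Find $\pi^{(j)}$ that maximizes $\sum_{h\in\cH}\hat\E_\pi[S_h\Gamma_h]-(\alpha/\eps)\hat\ell(\pi)$ to within $\alpha$.
\State $\Lambda_h\gets\Lambda_h+\hat\E_{\pi^{(j)}}[S_h\omega_h\cI_h]$ for $h\in\cH$.
\EndFor
\State Average $\pi^{(1)},\dots,\pi^{(n)}$ with respect to $\sigma\hat\PP$, and execute the result $\pi^{\rm av}$ for $nN$ episodes.
\For{$h\in\cH$} \Comment{sums run over step $h$ of these episodes}
\State $\hat\Lambda_h\gets I+\frac1N\sum\omega_h\cI_h$.
\State $\hat\theta_h\gets\hat\Lambda_h^{-1}\frac1N\sum\omega_h\psi/q_h$ and $\hat\theta_{i,h}\gets\hat\Lambda_h^{-1}\frac1N\sum\omega_h\varphi\,g_{i,h}$.
\State $\hat g_{i,h}\gets\min\big\{\hat g_{i,h},\,[\varphi^\top\hat\theta_{i,h}+\|\varphi\|_{\Lambda_h^{-1}}/(2\sqrt K)]_+\big\}$.
\State Clip $\psi^\top\hat\theta_h-6\|\psi\|_{\Lambda_h^{-1}}$ and $\psi^\top\hat\theta_h+6\|\psi\|_{\Lambda_h^{-1}}$ to $[L_h,U_h]$, giving $L'$ and $U'$.
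\State Where $\int L'>1$, replace both by the convex combination of $L_h$ and $L'$ with integral one.
\State Where $\int U'<1$, replace both by the convex combination of $U'$ and $U_h$ with integral one.
\State $(L_h,U_h)\gets(L',U')$.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Model Update.} The regression estimates the whole transition density and does not refer to a value function. One data set thus serves all constraints, additive or not. The sweep makes trajectories survive with high probability under every policy of small shortfall. The joint block then estimates all steps from the same episodes, which saves a factor $H$ in the number of episodes.

In the additive case with finite $\cS$, each maximization is a linear program in the occupancy measures of $\sigma\hat\PP$. The running time is then polynomial in $|\cS|,|\cA|,d,H,m,K$ and $\iota$. In general, SLED needs integration over next states and a planner for a known model. This is more work than the single mirror descent step of OPDOP.

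\section{Regret and Constraint Violation Analysis}

Throughout, $C$ denotes an absolute constant, and
\[
\mathsf R=H\sqrt{(\kappa+\iota)dT},\qquad \mathsf V=(\kappa+\iota)\,dH^3\Big(1+\frac\rho\gamma\Big).
\]

\begin{theorem}[Linear Kernel CMDP: Regret and Constraint Violation]\label{thm.main}
Under Assumptions~\ref{as.slater} and~\ref{as.linear}, with probability at least $1-p$, Algorithm~\ref{alg.main} satisfies
\[
\Reg\le C\iota^{3/2}(1+\lambda\sqrt\rho)\,\mathsf R+C\iota^6\frac{H\mathsf V}\gamma,\qquad
\Vio\le C\iota^6\,\mathsf V,
\]
and $\pi^k$ is feasible for every $k>C\iota^5\mathsf V/\gamma$. In particular, if $\gamma\le\rho$, then for every $K$,
\begin{equation}\label{eq.clean}
\Reg=\tilde O\Big(\frac{H^2\sqrt{\rho\kappa dT}}{\gamma}\Big),\qquad
\Vio=\tilde O\Big(\frac{\rho\kappa dH^3}{\gamma}\Big).
\end{equation}
\end{theorem}

To compare with earlier work, take $\rho=1$. The violation now depends on $T$ only through logarithms. For constant $\gamma$, the regret is smaller than the bound of~\cite{ding} by a factor $\sqrt{dH/\kappa}\ge\sqrt H$. For any $\gamma$ we have
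\[
H^2\sqrt{\kappa d}/\gamma\le\sqrt{\log|\cA|}\,\big(dH+H^4/\gamma^2\big).
\]
So, up to logarithms, the regret in~\eqref{eq.clean} is never larger than that of~\cite{yu}.

The dependence on $\rho$ matters for rare accidents. Suppose that accidents are tolerated with probability $\rho$ and that some policy has accident probability at most $\rho/2$, so that $\gamma=\rho H/2$. Then the excess accident probabilities of all episodes sum to $\tilde O(\kappa dH^2)$, however small $\rho$ is. The leading term of the regret is $\tilde O(\mathsf R/\sqrt\rho)$.

\subsection{Proof Outline of Theorem~\ref{thm.main}}

We state the main lemmas here and prove them in Appendices~\ref{ap.main} and~\ref{ap.verify}. We may assume that $K$ is at least the length of the first phase (Appendix~\ref{ap.prelim}).

\medskip
\noindent\textbf{Regret Analysis.} The first two lemmas are deterministic. The design gives every policy a small bonus relative to its shortfall, and a small bonus shrinks the envelope.

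\begin{lemma}[Policy Design]\label{lem.design}
In every batch, the final bonuses satisfy, for all $\pi\in\Pi$,
\[
\sum_{h\in\cH}\hat\E_\pi[S_h\Gamma_h]+\frac\alpha\eps\hat\ell(\pi^{\rm av})\le2\alpha+\frac\alpha\eps\hat\ell(\pi).
\]
\end{lemma}

\begin{lemma}[Width Contraction]\label{lem.width}
For $h\in\cH$, a batch replaces $w_h$ by a function that is at most $w_h/8+2880\,t_h$, where $t_h$ uses the final $\Lambda_h$.
\end{lemma}

When $\kappa<d$, the intervals are too short to guarantee that they all contain the true density. They do contain a kernel that no policy can distinguish from it.

\begin{lemma}[Confidence]\label{lem.conf}
For any adaptive sequence of batches within $K$ episodes, the following hold at all times with probability at least $1-p$.
\begin{enumerate}
\item[(a)] The envelope contains a transition kernel $\tilde\PP$ such that, for every policy, the laws of $\tau$ under $\PP$ and $\tilde\PP$ are within $e^{-\iota}$ in total variation.
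\item[(b)] $\hat g_{i,h}\ge g_{i,h}$, and after a batch with $h\in\cH$ we have $\hat g_{i,h}\le g_{i,h}+\Gamma_h+1/K$.
\end{enumerate}
\end{lemma}

We work on this event. For a given model, let $\err(\pi)=\max_{0\le i\le m}|\hat J_i(\pi)-J_i(\pi)|$. The central step is that a phase improves the model while executing only policies close to the target.

\begin{lemma}[One Phase]\label{lem.phase}
Consider \textsc{Phase}$(v,\zeta,\eps)$ with $\zeta\ge0$, and let $f=\inf_\pi\ell(\pi)$. Suppose that every model used in the phase satisfies
\begin{equation}\label{eq.pre}
\err(\pi)\le\eps+\ell(\pi)/2\quad\text{for all }\pi\in\Pi .
\end{equation}
\begin{enumerate}
\item[(a)] Every policy executed in the phase has $\ell\le8\eps+3f$.
\item[(b)] Once the phase is complete, the current model and all later ones satisfy $\err(\pi)\le(\eps+\ell(\pi))/20$ for all $\pi\in\Pi$.
\end{enumerate}
\end{lemma}

An induction over the phases gives a guarantee for each episode. Call a phase \emph{early} if $13\eps>\gamma/H$ and \emph{late} otherwise.

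\begin{lemma}[Executed Policies]\label{lem.target}
Every policy $\pi$ executed in phase $\eps$ of Algorithm~\ref{alg.main} has $V_i^\pi\ge b_i-32H\eps$ for all $i\in[m]$. If the phase is late, then $\pi$ is feasible and $V_0^{\pi^\star}-V_0^\pi\le14H\eps(\rho^{-1/2}+\lambda)$.
\end{lemma}

Phase $\eps$ lasts $\tilde O(\kappa dH^2/\eps+\rho\kappa dH/\eps^2)$ episodes. We charge regret $H$ to each early episode and sum Lemma~\ref{lem.target} over the late ones.

\medskip
\noindent\textbf{Constraint Violation Analysis.} Only early phases contribute. Phase $\eps$ contributes $\tilde O(\kappa dH^3+\rho\kappa dH^2/\eps)$, and this sum stops when $\eps$ reaches $\gamma/(13H)$.

\section{Further Results on the Regret--Violation Trade-off}

The proofs for this section are in Appendix~\ref{ap.further}.

\begin{theorem}[Lower Bounds]\label{thm.lower}
There is an absolute constant $c>0$ with the following property. Let $d,H\ge3$, $d^2H^2\le|\cS|\le\infty$, $\rho\in(0,1]$, $0<\gamma\le\rho H/160$, and $K\ge\rho\kappa dH^3/\gamma^2$. Consider the additive CMDPs with one constraint and $b_1\ge(1-\rho)H$ that satisfy Assumptions~\ref{as.slater} and~\ref{as.linear} with these parameters. For every algorithm, even one that knows $\gamma$ and the reward and utility functions:
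\begin{enumerate}
\item[(a)] Some instance has $\E[\Vio]\ge c\rho\kappa dH^3/\gamma$.
\item[(b)] If $\E[\Vio]\le cH\sqrt{\rho\kappa dT}$ on all instances, then some instance has $\E[\Reg]\ge cH^2\sqrt{\rho\kappa dT}/\gamma$.
\item[(c)] Some instance has $\E[\Reg]\ge cH\sqrt{\kappa dT}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) match~\eqref{eq.clean}. To reach the regret in (c), we keep \textsc{Phase} and change the targets. We use no margin, and we approach the optimal level from above by the secant rule of~\cite{aravkin}.

Start with $v_1=1$. At level $v_s$, run \textsc{Phase}$(v_s,0,\eps)$ for $\eps=1,\frac12,\dots$. After each phase compute a number $\hat f\in[\inf\hat\ell,\,\inf\hat\ell+\eps/20]$. When $\hat f\ge\eps$ for the first time, put $l_s=0.8\hat f$ and move to the level $v_{s+1}=v_s-\Delta_s$, where
\begin{equation}\label{eq.secant}
\Delta_1=l_1,\qquad \Delta_s=\frac{\Delta_{s-1}\,l_s}{1.5\,l_{s-1}-l_s}\quad(s\ge2).
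\end{equation}
If this fails to give a number in $[0,v_s)$, play arbitrarily from then on.

\begin{theorem}[No Slater Condition]\label{thm.noslater}
Under Assumption~\ref{as.linear} alone, with probability at least $1-p$, this algorithm satisfies
\[
\max\big\{\sqrt\rho\,\Reg,\ \Vio\big\}\le C\iota^2\sqrt\rho\,\mathsf R+C\iota^7(\kappa+\iota)dH^3 .
\]
\end{theorem}

Take $p=1/T$ to pass to expectations. In the range of Theorem~\ref{thm.lower}, with $\gamma\le\rho$, the three theorems determine the minimax regret for each violation budget $\mathsf B$. Up to logarithmic factors in both columns, it is as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Violation budget & Minimax regret\\
\midrule
$\mathsf B<\rho\kappa dH^3/\gamma$ & the budget cannot be met\\
$\rho\kappa dH^3/\gamma<\mathsf B<H\sqrt{\rho\kappa dT}$ & $H^2\sqrt{\rho\kappa dT}/\gamma$\\
$H\sqrt{\rho\kappa dT}<\mathsf B$ & $H\sqrt{\kappa dT}$\\
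\bottomrule
\end{tabular}
\end{center}

The first row is the cost of finding a feasible policy. It disappears if a strictly feasible policy is given.

\begin{cor}[Zero Violation]\label{cor.zero}
In Theorem~\ref{thm.main}, suppose that $\bar\pi$ and $\gamma$ are known. In each episode of an early phase, follow the policy requested by Algorithm~\ref{alg.main} with probability $\gamma/(45H\eps)$. Otherwise follow $\bar\pi$ and do not pass the episode to the algorithm. With probability at least $1-2p$, the policy of every episode, including this randomization, is feasible, and the regret bound of Theorem~\ref{thm.main} holds.
\end{cor}

\section{Concluding Remarks}

We have shown that safe exploration in linear kernel CMDPs needs only polylogarithmic violation in $T$, without cancellation, and we have found its price in regret. The bounds are tight up to logarithms for small margins. When $\gamma>\rho$, the term $\kappa dH^3$ caused by the sweep exceeds our lower bound on the violation, by a factor of at most $H$. We do not know whether this term is necessary. Our analysis also uses a fixed initial state and fixed rewards, and it leaves open whether a method with one policy gradient step per episode can attain the same bounds.

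\appendix

\section{Preliminaries}\label{ap.prelim}

\noindent\textbf{Norms.} Before rescaling, the choice $V=H\mathbf 1\{\pm\psi_j>0\}$ in Assumption~\ref{as.linear} gives $\int|\psi_j|\le2\sqrt d$ for each coordinate $j$. Put $M=36d^2K$. After rescaling,
\begin{equation}\label{eq.norms}
\|\theta_h\|\le1,\quad \|\theta_{i,h}\|\le\frac1{6\sqrt K},\quad \int\|\psi\|\le M,\quad \|\varphi\|^2\le M,\quad e^\iota\ge\frac{256d^2T^2}{p^2}\ge1+4KM .
\end{equation}
Also $\varphi^\top\theta_h=\psi^\top\theta_{i,h}=0$. The initial envelope contains $\PP$ and has $w_h\le M$.

\medskip
\noindent\textbf{Monotonicity.} Each update produces an envelope inside the previous one. The function $(U-L)^2/U$ is nondecreasing in $U$ and nonincreasing in $L$ on $0\le L\le U$. Hence $w_h$ and $\hat g_{i,h}$ never increase, and $\sigma_h$ and $S_h$ never decrease. Within a batch,
\begin{equation}\label{eq.leverage}
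t_h=\int\frac{\|\psi\|_{\Lambda_h^{-1}}^2}{U_h+\|\psi\|_{\Lambda_h^{-1}}}+\|\varphi\|_{\Lambda_h^{-1}}^2 .
\end{equation}
So, as $\Lambda_h$ grows in the semidefinite order, $q_h$, $t_h$ and $\Gamma_h$ decrease, while $\omega_h$ and $\cI_h$ increase.

\medskip
\noindent\textbf{Phase lengths.} A complete phase has $\len(\eps)=\iota N(Hn_1+n_2)$ episodes. With
\[
A_1=3C_0NdH^2\iota^5,\qquad A_2=C_0\rho NdH\iota^3,
\]
we have
\begin{equation}\label{eq.length}
\max\{C_0/\eps,\ A_2/\eps^2\}\le\len(\eps)\le A_1/\eps+A_2/\eps^2,\qquad \len(\eps/2)\le4\len(\eps).
\end{equation}
If $K<\len(1)$, both criteria are at most $HK\le H(A_1+A_2)$, which implies the bounds of Theorems~\ref{thm.main} and~\ref{thm.noslater}. The feasibility claim in Theorem~\ref{thm.main} is then vacuous, because $\gamma\le H$.

We therefore assume $K\ge\len(1)$. Every phase that is started then has $\len(\eps)\le4K$. It follows that $n\le4K$ in every batch and that $1/K\le4\eps/C_0$. In particular, a run $\eps=1,\frac12,\dots,\eps'$ has at most $\iota$ phases, and
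\begin{equation}\label{eq.sum}
\sum_{\eps\ge\eps'}\eps\len(\eps)\le\iota A_1+2A_2/\eps'\le\iota A_1+4\sqrt{A_2K}.
\end{equation}

\section{Proof of Regret and Constraint Violation}\label{ap.main}

This appendix uses Lemmas~\ref{lem.width} and~\ref{lem.conf}, proved in Appendix~\ref{ap.verify}, and two change-of-measure lemmas from Appendix~\ref{ap.support}.

\subsection{Proof of Regret Bound}

\begin{proof}[Proof of Lemma~\ref{lem.design}]
We use the elliptical potential argument~\cite{abbasi}. A superscript $j$ marks quantities at the start of iteration $j$. The number
\[
y_j=\hat\E_{\pi^{(j)}}[S_h\Gamma_h^j]=\tr\big((\Lambda_h^j)^{-1}(\Lambda_h^{j+1}-\Lambda_h^j)\big)
\]
lies in $[0,1]$. Since $\det(I+X)\ge1+\tr X$ for $X\succeq0$,
\[
y_j\le2\log(1+y_j)\le2\log\big(\det\Lambda_h^{j+1}/\det\Lambda_h^j\big).
\]
Next, $q_h^j\ge\|\psi\|/\|\Lambda_h^j\|^{1/2}$, so~\eqref{eq.norms} gives $\tr\cI_h^j\le2M\|\Lambda_h^j\|^{1/2}$. Thus $\|\Lambda_h^{j+1}\|^{1/2}\le\|\Lambda_h^j\|^{1/2}+M$, and $\|\Lambda_h^{n+1}\|\le(1+nM)^2\le e^{2\iota}$. The dimension is at most $2d$, so $\sum_jy_j\le8d\iota$ for each $h\in\cH$.

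The final bonus is at most $\Gamma_h^j$. By the choice of $\pi^{(j)}$,
\[
\sum_{h\in\cH}\hat\E_\pi[S_h\Gamma_h]-\frac\alpha\eps\hat\ell(\pi)\le\sum_{h\in\cH}\hat\E_{\pi^{(j)}}[S_h\Gamma_h^j]-\frac\alpha\eps\hat\ell(\pi^{(j)})+\alpha .
\]
Average over $j$. The first term on the right averages to at most $8d|\cH|\iota/n=\alpha$, and $\hat\ell(\pi^{\rm av})\le\frac1n\sum_j\hat\ell(\pi^{(j)})$ by convexity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.phase}]
Since $|\hat\ell-\ell|\le\err$, condition~\eqref{eq.pre} gives
\begin{equation}\label{eq.compare}
\hat\ell\le\eps+\tfrac32\ell,\qquad \ell\le2\hat\ell+2\eps .
\end{equation}
By Lemma~\ref{lem.design}, $\hat\ell(\pi^{\rm av})\le2\eps+\inf\hat\ell\le3\eps+\frac32f$. This proves (a).

For (b), fix a policy $\pi$ and a model held at or after the end of the phase. Let $\tilde\PP$ be the kernel that Lemma~\ref{lem.conf} provides in its envelope. This kernel lies in all earlier envelopes too. Write $\tilde\E$ for expectation under $\pi$ and $\tilde\PP$. Put $u=\eps+\ell(\pi)$ and $c=10^{-4}$. A superscript $\circ$ marks quantities at the end of the sweep. Define the uncertainty
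\[
z_h=\max\Big\{\min\{1,w_h\},\ \max_i(\hat g_{i,h}-g_{i,h})-1/K\Big\},
\]
which never increases over time.

\emph{Step 1: one block.} Consider $\iota$ consecutive batches with the same $(\cH,n)$ in this phase. Let $\Gamma_h^{[1]},\dots,\Gamma_h^{[\iota]}$ be their final bonuses. We iterate Lemma~\ref{lem.width}, using $8^{-\iota}M\le e^{-\iota}$ and the subadditivity of $\min\{1,\cdot\}$. Together with Lemma~\ref{lem.conf}(b), this shows that after the block
\[
z_h\le e^{-\iota}+2880\sum_{s=1}^\iota\Gamma_h^{[s]},\qquad h\in\cH .
\]
Each batch of the block uses weights $S_h\ge S_h^\circ$ for $h\in\cH$. For the joint block this is monotonicity. In the sweep it is an equality, because the envelopes of the steps before $h$ no longer change. Hence Lemma~\ref{lem.survive}(b), Lemma~\ref{lem.design} and~\eqref{eq.compare} give, for each $s$,
\[
\sum_{h\in\cH}\tilde\E[S_h^\circ\Gamma_h^{[s]}]\le e\big(3\alpha u/\eps+|\cH|e^{-\iota}\big)\le4e\,\alpha u/\eps .
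\]
Here we used $|\cH|e^{-\iota}\le\alpha$, which follows from $n\le e^\iota$. Therefore, after the block,
\begin{equation}\label{eq.block}
\sum_{h\in\cH}\tilde\E[S_h^\circ z_h]\le32000\,\frac{\iota\alpha u}\eps\le\frac{cC_0d|\cH|\iota^2}{n\eps}\,u .
\end{equation}

\emph{Step 2: the sweep and the joint block.} For $\cH=\{h\}$ and $n=n_1$, the right side of~\eqref{eq.block} is $cu/(H\iota^2)$. By Lemma~\ref{lem.survive}(a),
\[
Z_0:=1-\tilde\E[S_{H+1}^\circ]=\sum_h\tilde\E[S_h^\circ(1-\sigma_h^\circ)]\le6\iota^2\sum_h\tilde\E[S_h^\circ z_h^\circ]\le6cu .
\]
From now on $z_h$, $S_h$ and $\hat g_{i,h}$ refer to the fixed model. For $\cH=[H]$ and $n=n_2$, inequality~\eqref{eq.block} gives
\[
Z:=\sum_h\tilde\E[S_h^\circ z_h]\le\frac{c\,\eps u}{\rho+\eps}\le cu .
\]

\emph{Step 3: the values.} Since $S_h^\circ\le S_h\le1$ and $0\le g_{i,h}\le\hat g_{i,h}\le1$,
\[
|S_h\hat g_{i,h}-g_{i,h}|\le S_h^\circ(\hat g_{i,h}-g_{i,h})+1-S_h^\circ .
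\]
The Lipschitz property of $F_i$ and Lemma~\ref{lem.conf}(a) now give
\begin{equation}\label{eq.plugin}
|\tilde\E[\hat X_i]-J_i(\pi)|\le Z+1/K+Z_0+e^{-\iota}\le8cu,
\end{equation}
where we used $1/K+e^{-\iota}\le8\eps/C_0\le c\eps$.

We next bound the variance of $\hat X_i$ under $\tilde\E$. It is at most $\rho$ for $i=0$, because $\hat X_0\in[0,\sqrt\rho]$. For $i\in[m]$ we have $\hat X_i\in[0,1]$ and $J_i(\pi)\ge1-\rho-\ell(\pi)$, so
\[
\Var(\hat X_i)\le1-\tilde\E[\hat X_i]\le\rho+\ell(\pi)+8cu\le2(\rho+u).
\]
Since $u\ge\eps$, we have $\eps(\rho+u)/(\rho+\eps)\le u$. Hence $2Z\Var(\hat X_i)\le4cu^2$ for all $i$. Lemma~\ref{lem.change}, with $Q=\tilde\PP$ and $Q'=\hat\PP$, yields
\[
|\hat J_i(\pi)-\tilde\E[\hat X_i]|\le(2\sqrt c+12c+17c)\,u .
\]
Adding~\eqref{eq.plugin} gives $\err(\pi)\le(2\sqrt c+37c)u\le u/20$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.target}]
We first verify~\eqref{eq.pre} by induction. It holds for $\eps=1$ because $\err\le1$. Consider a later phase, with shortfall $\ell$ defined by its updated target. The level has not decreased and the margin has decreased by $12\eps$, so the previous shortfall is at most $\ell+12\eps$. By Lemma~\ref{lem.phase}(b), every model from the end of the previous phase onward satisfies
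\[
\err\le(14\eps+\ell)/20 .
\]
This gives~\eqref{eq.pre}. If $\ell(\pi)=0$ or $\hat\ell(\pi)=0$, then $\ell(\pi)\le\err(\pi)$. So, in every phase, the model used in the target update satisfies
\begin{equation}\label{eq.zero}
\err(\pi)\le\eps\quad\text{whenever }\ell(\pi)=0\text{ or }\hat\ell(\pi)=0 .
\end{equation}

Next we bound $f$. When the level rises, $\hat\ell(\hat\pi)=0$. By~\eqref{eq.zero}, $J_0(\hat\pi)\ge v$ and $J_i(\hat\pi)\ge b_i/H+11\eps$ for $i\in[m]$. This policy has shortfall at most $\eps$ in the current phase, and shortfall zero in later phases until the level rises again. Thus $f\le\eps$ whenever $v>0$. If $v=0$, the policy $\bar\pi$ gives $f\le[12\eps-\gamma/H]_+$.

In every phase, therefore, $f\le12\eps$. By Lemma~\ref{lem.phase}(a), an executed policy has $\ell\le44\eps$, and so $J_i\ge b_i/H-32\eps$. In a late phase $f\le\eps$. An executed policy then has $\ell\le11\eps<\zeta$, so it is feasible and has $J_0\ge v-11\eps$.

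It remains to bound $v$ in a late phase. Let $\pi'$ be the average, with respect to $\PP$, that puts weight $13H\eps/\gamma\le1$ on $\bar\pi$ and the rest on $\pi^\star$. Then
\[
J_i(\pi')\ge b_i/H+13\eps\quad(i\in[m]),\qquad J_0(\pi')=J_0(\pi^\star)-13\eps\lambda\sqrt\rho .
\]
We claim that $v\ge J_0(\pi')-3\eps$. This is clear if $J_0(\pi')<v$. Otherwise $\ell(\pi')=0$, so by~\eqref{eq.zero} the policy $\pi'$ is a candidate in the target update. Then $\hat J_0(\hat\pi)\ge\hat J_0(\pi')-\eps\ge J_0(\pi')-2\eps$, which proves the claim. An executed policy thus has $J_0\ge J_0(\pi^\star)-14\eps(1+\lambda\sqrt\rho)$. Multiplying by $H/\sqrt\rho$ completes the proof.
\end{proof}

We now sum over phases. By~\eqref{eq.length}, the number of episodes in early phases is at most
\[
K_0=26A_1H/\gamma+226A_2H^2/\gamma^2\le C\iota^5\mathsf V/\gamma .
\]
Lemma~\ref{lem.target} and~\eqref{eq.sum} give
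\[
\Reg\le HK_0+14H(\rho^{-1/2}+\lambda)\big(\iota A_1+4\sqrt{A_2K}\big).
\]
The term with $\sqrt{A_2K}$ is at most $C\iota^{3/2}(1+\lambda\sqrt\rho)\mathsf R$. Since $\rho^{-1/2}+\lambda\le2H/\gamma$, the other terms are at most $C\iota^6H\mathsf V/\gamma$. This is the regret bound of Theorem~\ref{thm.main}.

For~\eqref{eq.clean}, note that $\gamma\le\rho H$ gives $1+\lambda\sqrt\rho\le2\sqrt\rho H/\gamma$. The regret is also at most $HK$, and for $\gamma\le\rho$,
\[
\min\{HK,\ H\mathsf V/\gamma\}\le H\sqrt{K\mathsf V/\gamma}\le\sqrt{2\rho}\,H\mathsf R/\gamma .
\]

\subsection{Proof of Constraint Violation}

By Lemma~\ref{lem.target}, every policy executed after episode $K_0$ is feasible. Apply the first inequality of~\eqref{eq.sum} to the early phases, for which $1/\eps<13H/\gamma$. This gives
\begin{equation}\label{eq.early}
\Vio\le32H\sum_{\text{early }\eps}\eps\len(\eps)\le32H\big(\iota A_1+26A_2H/\gamma\big)\le C\iota^6\mathsf V,
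\end{equation}
and completes the proof of Theorem~\ref{thm.main}.\qed

\section{Further Results on the Regret--Violation Trade-off}\label{ap.further}

\subsection{Proof of Theorem~\ref{thm.lower}}

We use Assouad's method on a hypercube of transition parameters, as in~\cite{zgs}, with each vertex written over several steps. The factor $1/\gamma$ arises from trading utility against reward, as in~\cite{vaswani,stradi}. Features in this subsection are not rescaled.

\medskip
\noindent\textbf{Construction.} Put
\[
H'=\lfloor H/3\rfloor,\quad a_0=\lfloor\log_2|\cA|\rfloor,\quad s=\min\Big\{H',\,1+\Big\lfloor\frac{\log_2|\cS|}{2a_0}\Big\rfloor\Big\},\quad B=\min\{d-1,a_0s\},\quad G=\Big\lfloor\frac{d-1}B\Big\rfloor .
\]
Then $H'\ge H/5$, $\kappa/10\le B\le2\kappa$, and $d/3\le BG\le d-1$. Fix a map from $\cA$ onto $\{\pm1\}^{a_0}$. For a real number $n$, let
\[
\Delta=\frac1{24}\sqrt{\frac{\rho H'G}n},\qquad\text{where } n\ge n_0:=\frac{\rho H'^3B^2G}{(96\gamma)^2}.
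\]
Then $H'B\Delta\le4\gamma$, with equality at $n=n_0$. The hypothesis on $K$ implies $K\ge n_0$.

An instance is indexed by sign vectors $\vartheta_{j,h}\in\{\pm1\}^B$ for $j\in[G]$ and $h\in[H]$. There are four absorbing states, each marked good or bad and paid or unpaid.
\begin{itemize}
\item At $x_1$, one action \emph{exits}. It leads to a paid state, which is bad with probability $\rho/4+\gamma/H'$.
\item Every other action draws a uniform \emph{context} $(j,t)\in[G]\times\{s,\dots,s+H'-1\}$. The next state stores $j$, a counter equal to $t$, and an empty string.
\item Each step decreases the counter by one. While the counter is at most $s$, each action appends its $a_0$ signs to the string.
\item The counter equals one at step $h=t+1\le2H'$. Let $u$ be the first $B$ signs, counting those of the action at this step. The next state is unpaid, and it is bad with probability
\[
\mu+2\Delta\operatorname{dist}(u,\vartheta_{j,h})=\mu+B\Delta-\Delta\,u^\top\vartheta_{j,h},\qquad \mu=\rho/4-\gamma/H',
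\]
where $\operatorname{dist}$ is the Hamming distance.
\end{itemize}
Since $\gamma\le\rho H/160$, the last probability lies in $[\rho/8,\rho/2]$. The reward is one in a paid state during the last $H'$ steps, and zero otherwise. The utility is zero in a bad state during the last $H'$ steps, and one otherwise. We set $b_1=H-\rho H'/4$.

The construction uses at most $5+2H'G\,2^{a_0(s-1)}\le5+\frac23dH\sqrt{|\cS|}\le|\cS|$ states. We pad it with unreachable absorbing states.

To verify Assumption~\ref{as.linear}, take $\theta_h=(1,\vartheta_{1,h},\dots,\vartheta_{G,h})$. The first coordinate of $\psi$ is the kernel above with the term $\Delta u^\top\vartheta_{j,h}$ deleted. At counter one, block $j$ of $\psi$ is $-\Delta u$ for the bad successor and $\Delta u$ for the good one. All other entries vanish. Then $\|\theta_h\|\le\sqrt d$ and $\|\int\psi V\|\le H\sqrt{1+B\Delta^2}\le\sqrt dH$. The feature $\varphi=(1,\mathbf 1_{\rm bad},\mathbf 1_{\rm paid})$ represents the reward and the utility within the required norms. The policy that never exits and writes $u=\vartheta_{j,t+1}$ has margin $\gamma$.

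\medskip
\noindent\textbf{Testing bound.} Let $y_k$ be the exit probability of $\pi^k$, and let
\[
E_k=2H'\Delta\,\E_{\pi^k}\big[\mathbf 1\{\text{no exit}\}\operatorname{dist}(u,\vartheta_{j,t+1})\big]\ge0 .
\]
A direct calculation gives the first identity below. It shows that the optimal exit probability is $1/2$, which gives the second:
\begin{equation}\label{eq.identities}
b_1-V_1^{\pi^k}=\gamma(2y_k-1)+E_k,\qquad V_0^{\pi^\star}-V_0^{\pi^k}=H'(1/2-y_k).
\end{equation}

Let $k\le n+1$, and consider two instances that differ in one sign. Their transitions differ in at most one context, which is visited at most $n/(H'G)$ times in expectation before episode $k$. Each visit adds at most $(2\Delta)^2/(\rho/16)$ to the Kullback--Leibler divergence between the histories. This divergence is therefore at most $1/9$. By Pinsker's inequality, the total variation distance is less than $1/4$.

For an episode that exits, imagine a uniform context and a uniform string $u$. Given the history and the context, the law of $u$ does not depend on the instance. Under a uniform prior on the signs, each coordinate of $u$ is thus wrong with probability at least $(1-1/4)/2=3/8$. The imagined strings contribute $B\,\E[y_k]/2$ to the expected distance. Hence, with $\E$ including the prior,
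\begin{equation}\label{eq.assouad}
\E[E_k]\ge H'B\Delta\big(3/4-\E[y_k]\big),\qquad k\le n+1 .
\end{equation}

\noindent\textbf{Part (a).} Take $n=n_0$. By~\eqref{eq.identities}, \eqref{eq.assouad} and $E_k\ge0$, each of the first $\lceil n_0\rceil$ episodes has
\[
\E[b_1-V_1^{\pi^k}]\ge\gamma\max\{2\E[y_k]-1,\ 2-2\E[y_k]\}\ge\gamma/2 .
\]
The total is at least $\gamma n_0/2\ge c\rho\kappa dH^3/\gamma$.

\medskip
\noindent\textbf{Part (b).} Take $n=K$. The number $E^\star=KH'B\Delta$ is of order $H\sqrt{\rho\kappa dT}$ and is at most $4\gamma K$. Suppose that $\E[\Vio]\le E^\star/16$ on all instances. The first identity in~\eqref{eq.identities} gives $\frac1K\sum_k\E[y_k]\le5/8$. Then~\eqref{eq.identities} and~\eqref{eq.assouad} give
\[
\E[\Vio]+\frac{2\gamma}{H'}\,\E[\Reg]\ge\sum_k\E[E_k]\ge E^\star/8 .
\]
So $\E[\Reg]\ge H'E^\star/(32\gamma)$.

\medskip
\noindent\textbf{Part (c).} Let no action exit. Use the former utility as the reward, let the new utility be identically one, and set $b_1=H-\gamma$. Take $\mu=1/4$ and $\Delta=\frac1{24}\sqrt{H'G/K}$. The hypotheses imply $K\ge\kappa dH$, so $2B\Delta\le1/4$. The proof of~\eqref{eq.assouad} applies with $\rho$ replaced by one. Thus $\E[\Reg]=\sum_k\E[E_k]\ge\frac34KH'B\Delta\ge cH\sqrt{\kappa dT}$.

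In each part, some instance attains at least the average over the prior.\qed

\subsection{Proof of Theorem~\ref{thm.noslater}}

Work on the event of Lemma~\ref{lem.conf}. Let $f(v)$ be the infimum of the shortfall for the target $(v,0)$, and let $v^\star=J_0(\pi^\star)\in[0,1]$. Averaging policies shows that $f$ is convex. The policy $\pi^\star$ shows that $f(v^\star)=0$ and that $f(v)\le v-v^\star$ for $v\ge v^\star$.

\emph{One level.} Fix $v_s\in[0,1]$ and write $f=f(v_s)$. We claim that each phase at this level satisfies~\eqref{eq.pre} and $f\le3\eps$. Both hold for $\eps=1$. After a phase, Lemma~\ref{lem.phase}(b) gives~\eqref{eq.pre} for the next phase, and it also gives
\[
0.95f-0.05\eps\le\hat f\le1.05f+0.1\eps .
\]
If $\hat f<\eps$, then $f\le3\eps/2$, which proves the claim. If $\hat f\ge\eps$, then $0.8\eps\le l_s\le f\le1.5\,l_s$. By Lemma~\ref{lem.phase}(a), every policy executed in phase $\eps$ has shortfall at most $17\eps$.

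\emph{The sequence of levels.} This step follows the analysis of the inexact secant method~\cite[Theorem~2.2]{aravkin}. We show by induction that $v_s\ge v^\star$. This holds for $s=1$, and it holds for $s=2$ because $l_1\le v_1-v^\star$. Suppose it holds for a completed level $s\ge2$. Then $f(v_s)>0$, so $v_s>v^\star$, and convexity gives
\[
0<\frac{l_s}{v_s-v^\star}\le\frac{f(v_{s-1})-f(v_s)}{\Delta_{s-1}}\le\frac{1.5\,l_{s-1}-l_s}{\Delta_{s-1}} .
\]
Thus $0<\Delta_s\le v_s-v^\star$, as required. Moreover, $l_s(1.5\,l_{s-1}-l_s)\le\frac9{16}l_{s-1}^2$, so~\eqref{eq.secant} gives
\[
\frac{\Delta_s}{l_s^2}\ge\frac{16}9\cdot\frac{\Delta_{s-1}}{l_{s-1}^2}\ge\Big(\frac{16}9\Big)^{s-1}.
\]
Since $\Delta_s\le1$ and $l_s\ge0.8\eps\ge1/K$, at most $2+3.5\log K\le2\iota$ levels are started.

\emph{Summation.} Because $v_s\ge v^\star$, an episode in phase $\eps$ adds at most $17H\eps$ to each of $\sqrt\rho\,\Reg$ and $\Vio$. Let $\eps_s$ be the last accuracy started at level $s$. At most one phase is incomplete, so~\eqref{eq.length} gives $\sum_sA_2/\eps_s^2\le5K$. By~\eqref{eq.sum} and the Cauchy--Schwarz inequality, both quantities are at most
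\[
17H\sum_s\big(\iota A_1+2A_2/\eps_s\big)\le34H\big(\iota^2A_1+\sqrt{10\,\iota A_2K}\big).
\]
Substituting $A_1$ and $A_2$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor.zero}}

The coins are independent of the data, so Algorithm~\ref{alg.main} sees an initial segment of an ordinary run. Let $r=\gamma/(45H\eps)$ in an early phase. A requested policy misses each threshold by at most $32H\eps$. This follows from Lemma~\ref{lem.target}, and it is trivial in the first phase. Since $\gamma<13H\eps$, the mixture has margin at least
\[
(1-r)\gamma-32H\eps r\ge\gamma-45H\eps r=0 .
\]
Late phases are feasible by Lemma~\ref{lem.target}.

By the Chernoff bound, an early phase takes more than $\lceil2\len(\eps)/r\rceil$ episodes with probability at most $e^{-\len(\eps)/4}\le e^{-\iota}$. There are at most $\iota$ phases, and $\iota e^{-\iota}\le p$. By~\eqref{eq.early}, the early phases then take at most $C\iota^6\mathsf V/\gamma$ episodes in total. Each of them costs regret at most $H$, and the bound for the late phases is unchanged.\qed

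\section{Other Verifications}\label{ap.verify}

\subsection{Proof of Lemma~\ref{lem.width}}

Fix $(x,a,x')$. Let $[L,U]$ and $[L',U']$ be the old and new intervals, and let $s=\|\psi\|_{\Lambda_h^{-1}}$. Then $U'-L'\le\min\{U,12s\}$. If $U'<U/10$, then $L<U/10$, and
\[
\frac{(U'-L')^2}{U'}\le\frac U{10}\le\frac18\cdot\frac{(U-L)^2}U .
\]
Otherwise, considering $s\le U$ and $s>U$ separately,
\[
\frac{(U'-L')^2}{U'}\le\frac{10\min\{U,12s\}^2}U\le\frac{2880\,s^2}{U+s}.
\]
Integrate over $x'$ and use~\eqref{eq.leverage}.\qed

\subsection{Proof of Lemma~\ref{lem.conf}}

We measure the failure of the envelope by
\[
\delta_h(x,a)=\max\Big\{\int[L_h-\PP_h]_+,\ \int[\PP_h-U_h]_+\Big\},\qquad D=\sum_h\sup_\pi\E_\pi[\delta_h].
\]
Call the two integrals $\delta^-$ and $\delta^+$. Clip $\PP_h$ to $[L_h,U_h]$, and then move linearly toward $L_h$ or $U_h$ until the integral is one. The result $\tilde\PP_h$ is at $L^1$ distance at most $\delta^-+\delta^++|\delta^--\delta^+|=2\delta_h$ from $\PP_h$. By a stepwise coupling, the trajectory laws under $\PP$ and $\tilde\PP$ are within $D$ in total variation. For part (a), it therefore suffices to keep $D\le e^{-\iota}$.

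Initially $D=0$. Condition on a history with $D\le e^{-\iota}$ before a batch that will be completed, so that $nN\le K$. The policy $\pi^{\rm av}$ and the final matrices $\Lambda_h$ are then fixed, and the episodes of the batch are independent. Fix $h\in\cH$ and drop this subscript.

\emph{Step 1: the empirical design.} By monotonicity and the definition of $\pi^{\rm av}$,
\[
\Lambda\preceq I+n\,\hat\E_{\pi^{\rm av}}[S\omega\cI].
\]
The matrix $X=\Lambda^{-1/2}\omega\cI\Lambda^{-1/2}$ has trace at most one, so $0\preceq X\preceq I$. For a unit vector $y$, apply Lemma~\ref{lem.survive}(b) to $y^\top Xy$ with the kernels $\hat\PP$ and $\tilde\PP$, and then pass from $\tilde\PP$ to $\PP$. This gives
\[
I\preceq\Lambda^{-1}+en\,\E_{\pi^{\rm av}}[X]+en(D+e^{-\iota})I .
\]
The last coefficient is at most $1/4$ by~\eqref{eq.norms}. Hence $\Lambda^{-1}+n\E_{\pi^{\rm av}}[X]\succeq I/4$. The matrix $N\Lambda^{-1/2}\hat\Lambda\Lambda^{-1/2}$ is the sum of $N$ copies of $\Lambda^{-1}$ and $nN$ independent copies of $X$. By Lemma~\ref{lem.conc}(a), except with probability $2de^{-N/32}\le2de^{-\iota}$,
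\begin{equation}\label{eq.cov}
\hat\Lambda\succeq\Lambda/8 .
\end{equation}
By Markov's inequality, the sum of $\delta$ over the sampled pairs is at most one, except with probability $Ke^{-\iota}$. Both events depend only on the pairs $(x_h,a_h)$ of the batch. Condition on pairs for which both hold. The next states are then independent, with densities $\PP(\cdot\,|\,x_h,a_h)$.

\emph{Step 2: rewards and utilities.} Since $\cI\theta_i=\varphi g_i$, we have $\hat\theta_i-\theta_i=-\hat\Lambda^{-1}\theta_i$. By~\eqref{eq.norms} and~\eqref{eq.cov},
\[
|\varphi^\top(\hat\theta_i-\theta_i)|\le\|\varphi\|_{\Lambda^{-1}}/(2\sqrt K)\quad\text{for all } i .
\]
The update thus preserves $\hat g_i\ge g_i$, and it gives $\hat g_i-g_i\le\min\{1,\sqrt{t/K}\}\le\Gamma+1/K$. This is part (b).

\emph{Step 3: one direction.} Since $\cI\theta=\int\psi\PP/q$,
\[
\hat\theta-\theta=\hat\Lambda^{-1}(\xi-\theta),\qquad \xi=\frac1N\sum\omega\Big(\frac\psi q-\int\frac{\psi\PP}q\Big).
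\]
Fix $y$ with $\|y\|_{\hat\Lambda}=1$. Since $q\ge\|\psi\|_{\Lambda^{-1}}$, we have $|y^\top\psi/q|\le\|y\|_\Lambda\le\sqrt8$. So $Ny^\top\xi$ is a sum of independent centered terms bounded by $6$. Since $\PP\le q+[\PP-U]_+$ and $\omega\le1$, its variance is at most
\[
\sum\omega\int\frac{(y^\top\psi)^2}q+8\sum\delta\le N+8\le2N .
\]
Lemma~\ref{lem.conc}(b) gives
\begin{equation}\label{eq.direction}
\Pr\big(|y^\top\xi|>1/2\big)\le2e^{-N/24}\le2e^{-4\kappa-4\iota}.
\end{equation}

\emph{Step 4: all policies.} Call $(x,a,x')$ \emph{bad} if $|\psi^\top\hat\Lambda^{-1}\xi|>\|\psi\|_{\hat\Lambda^{-1}}$, and let $\eta(x,a)=\int\|\psi\|\mathbf 1\{\text{bad}\}$. We claim that, except with probability $2e^{-\iota}$,
\begin{equation}\label{eq.bad}
\sup_\pi\E_\pi[\eta(x_h,a_h)]\le Me^{-3\iota}.
\end{equation}

Suppose first that $\kappa=d$. Apply~\eqref{eq.direction} on a $\frac12$-net of the unit sphere of $\|\cdot\|_{\hat\Lambda}$, of size at most $5^{2d}\le e^{4d}$. Then $\|\xi\|_{\hat\Lambda^{-1}}\le1$ with the required probability, and no triple is bad.

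Suppose next that $\kappa<d$. There is a fixed probability measure $\nu$ such that the law of $(x_h,a_h)$ under every policy is at most $e^\kappa\nu$. If $\kappa=H\log|\cA|$, take the law under uniformly random actions. If $\kappa=\log(|\cS||\cA|)$, take the uniform law on $\cS\times\cA$. By~\eqref{eq.direction}, each fixed triple is bad with probability at most $2e^{-4\kappa-4\iota}$. By Fubini's theorem, $\int\eta\,d\nu$ has expectation at most $2Me^{-4\kappa-4\iota}$. Markov's inequality gives~\eqref{eq.bad}.

\emph{Step 5: the new envelope.} At a triple that is not bad,
\[
|\psi^\top\hat\theta-\PP|\le2\|\psi\|_{\hat\Lambda^{-1}}\le6\|\psi\|_{\Lambda^{-1}} .
\]
The clipped endpoints there satisfy $L'\le\max\{L,\PP\}$ and $U'\ge\min\{U,\PP\}$. At a bad triple, all these functions lie in $[0,\|\psi\|]$. So clipping increases $\delta$ by at most $\eta$.

The normalization does not increase it further. If $\int L'>1$, both endpoints become a probability density $P'\le L'$, and $\int[\PP-P']_+=\int[P'-\PP]_+\le\int[L'-\PP]_+$. The case $\int U'<1$ is symmetric.

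There are at most $T$ pairs of a completed batch and a step. Until one of the events above fails, $D\le TMe^{-3\iota}\le e^{-\iota}$, which justifies the conditioning. The total failure probability is at most $T(2d+K+2)e^{-\iota}\le p$.\qed

\section{Other Supporting Lemmas}\label{ap.support}

In the next two lemmas, $Q$ and $Q'$ are transition kernels in a common envelope, and $w_h,\sigma_h,S_h$ are given by~\eqref{eq.survival}. We fix a policy and write $\E$ and $\E'$ for expectations under $Q$ and $Q'$. The first lemma compares the kernels on surviving trajectories, with a factor that does not grow with $H$.

\begin{lemma}[Survival Weights]\label{lem.survive}
\begin{enumerate}
\item[(a)] $\int Q_h(1-\sigma_h)\le6\iota^2\min\{1,w_h\}$.
\item[(b)] Every function $X$ of $(x_h,a_h)$ with values in $[0,1]$ satisfies $\E[S_hX]\le e\,\E'[S_hX]+e^{1-\iota}$.
\end{enumerate}
\end{lemma}
\begin{proof}
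Fix $(h,x,a)$ and let $\mathcal T=\{x':U\le(1+1/\iota)L\}$. Outside $\mathcal T$ we have $U-L>U/(\iota+1)$. Hence
\[
\int Q(1-\sigma)\le\int_{\mathcal T^c}U+2\iota^2w\le\big((\iota+1)^2+2\iota^2\big)w\le6\iota^2w .
\]
The left side is also at most one, which proves (a).

For (b), discard the points where $U=0$. On $\mathcal T$, the quantity $y=Q/Q'-1$ satisfies $|y|\le1/\iota$, so $(1+y)^\iota\le1+\iota y+\iota^2y^2$. Since $Q$ and $Q'$ both integrate to one,
\[
\int_{\mathcal T}Q'y=\int_{\mathcal T^c}(Q'-Q)\le(\iota+1)\int_{\mathcal T^c}\frac{(U-L)^2}U,
\qquad
\int_{\mathcal T}Q'y^2\le\Big(1+\frac1\iota\Big)\int_{\mathcal T}\frac{(U-L)^2}U .
\]
Thus $\int_{\mathcal T}Q'(1+y)^\iota\le1+\iota(\iota+1)w$, and so $\int\sigma Q'(Q/Q')^\iota\le1$. Let $W=\prod_{j<h}Q_j/Q'_j$, which is defined wherever $S_h>0$. Successive conditioning gives $\E'[S_hW^\iota]\le1$. Finally, $\E[S_hX]=\E'[S_hWX]$ and $WX\le eX+e^{1-\iota}W^\iota$.
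\end{proof}

In the second lemma, the lost mass $Z_0$ enters linearly, and only the widths appear under the square root. This is why the sweep can be short.

\begin{lemma}[Variance-Dependent Change of Measure]\label{lem.change}
Let $\sigma_h^\circ$ be any functions of $(x_h,a_h,x_{h+1})$ with values in $[0,1]$, and let $S_h^\circ=\prod_{j<h}\sigma_j^\circ$. Suppose that $1-\E[S_{H+1}^\circ]\le Z_0$ and $\sum_h\E[S_h^\circ\min\{1,w_h\}]\le Z$. Then every function $X$ of the trajectory with values in $[0,1]$ satisfies
\[
|\E'[X]-\E[X]|\le\sqrt{2Z\Var(X)}+2Z_0+17Z,
\]
where the variance is taken under $Q$.
\end{lemma}
\begin{proof}
Let $y_h=\min\{Q'_h/Q_h-1,\,1\}\in[-1,1]$. By monotonicity,
\[
r:=\frac{(Q'-Q)^2}{\max\{Q,Q'\}}\le\frac{(U-L)^2}U .
\]
Where $Q'\le2Q$, we have $Qy^2\le2r$. Where $Q'>2Q$, both $Qy^2=Q$ and $Q'-2Q$ are at most $Q'-Q\le2r$. Also $\int Qy=-\int[Q'-2Q]_+$. Therefore the conditional mean $\bar y_h=\int Q_hy_h$ and the conditional second moment satisfy
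\[
0\le-\bar y_h\le2\min\{1,w_h\},\qquad \int Q_hy_h^2\le2\min\{1,w_h\}.
\]

After each transition, toss an auxiliary coin that succeeds with probability $\sigma_h^\circ$. The policy does not see the coins. Let $\chi_h$ indicate that the first $h-1$ coins succeed, so that $\E[\chi_h\,|\,\tau]=S_h^\circ$. Define
\[
Y=\sum_h\chi_h(y_h-\bar y_h),\qquad Y_1=-\sum_h\chi_h\bar y_h,\qquad Y_2=\sum_h\chi_hy_h^2 .
\]
The variable $Y$ is a sum of martingale differences. Hence $\E[Y]=0$, and each of $\E[Y^2]$, $\E[Y_1]$ and $\E[Y_2]$ is at most $2Z$. The event $\mathcal B=\{\chi_{H+1}=0\}\cup\{Y_2>1/4\}$ has probability at most $Z_0+8Z$.

Let $W=\prod_hQ'_h/Q_h$. Outside $\mathcal B$, all $|y_h|\le1/2$, so $\log(1+y_h)\ge y_h-y_h^2$ and
\[
W\ge\exp(Y-Y_1-Y_2)\ge1+Y-Y_1-Y_2 .
\]
On $\mathcal B$ we use $W\ge0$. In both cases $W\ge1+Y-R$, where $R=Y_1+Y_2+\mathbf 1_{\mathcal B}(1+|Y|)\ge0$. Since $2\cdot\mathbf 1_{\mathcal B}|Y|\le\mathbf 1_{\mathcal B}+Y^2$,
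\[
\E[R]\le4Z+\tfrac32(Z_0+8Z)+Z\le2Z_0+17Z .
\]
It follows that
\[
\E'[X]\ge\E[WX]\ge\E[X]+\operatorname{Cov}(Y,X)-\E[R]\ge\E[X]-\sqrt{2Z\Var(X)}-2Z_0-17Z .
\]
The same inequality for $1-X$ gives the other direction.
\end{proof}

Last, we record the matrix Chernoff bound~\cite[Theorem~1.1]{tropp} and Bernstein's inequality in the forms used above.

\begin{lemma}[Concentration]\label{lem.conc}
\begin{enumerate}
\item[(a)] Let $X_j$ be independent symmetric matrices of dimension $d'$ with $0\preceq X_j\preceq I$ and $\sum_j\E[X_j]\succeq\mu I$. Then $\sum_jX_j\succeq\mu I/2$ with probability at least $1-d'e^{-\mu/8}$.
\item[(b)] Let $Y_j$ be independent centered variables with $|Y_j|\le a$ and total variance at most $s^2$. Then for every $t>0$,
\[
\Pr\Big(\Big|\sum_jY_j\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2s^2+2at/3}\Big).
\]
\end{enumerate}
\end{lemma}

\end{document}
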